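# Sensor placement minimizing the smoothing mean square error: Horizon-free guarantees of greedy solutions from time reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for greedy sensor placement in the smoothing problem weaken as the sensors accumulate signal energy. For a marginally stable system they can vanish as the horizon grows. This paper asks whether the greedy solutions deteriorate as well. The answer is governed by the *reversal gain* $r$, which compares the disturbances needed to run a trajectory backward and forward. When the per-sample signal-to-noise ratio and the condition number of the prior covariance are bounded, the worst-case approximation ratio of the greedy algorithm has the exact order $r^{-3/4}$, uniformly in the horizon and the dimensions. Symmetric systems with $\|A\|\le1$ have $r=1$. For these, the greedy solution attains at least 35% of the optimal error reduction at $-20$ dB for every horizon. For stable symmetric systems in the stationary continuous-time limit, it attains at least 52% at every noise level.

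## I. Introduction

Large dynamical networks are usually monitored through a few sensors, which are installed once and then operated for a long time. A standard way to choose them is the greedy algorithm. For submodular objectives, such as the reduction of the log-determinant of the error covariance [1], it achieves the fraction $1-\mathrm e^{-1}$ of the optimum [2].

The reduction of the mean square error (MSE) is not submodular, and it has been analyzed through the submodularity ratio [3], the curvature [4], and related quantities [5], [6]. The closest work to ours is that of Chamon, Pappas, and Ribeiro [5] and of Kohara, Okano, Hirata, and Nakamura [7] on the smoothing problem. Their guarantees decay like the reciprocal of the signal-to-noise ratio (SNR) accumulated over the horizon $\ell$. For a consensus network, this is a decay of order $\ell^{-2}$. The bounds for static designs in [8], [9] likewise depend on the prior SNR of a measurement. Guarantees independent of the noise level are known for coordinate measurements under sign or dominance conditions on the precision matrix [10].

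This paper asks which property of the *dynamics* makes the objective of [7] nearly submodular. We use the fact that the selected sensors do not change over time. A trajectory can then be reflected or sped up, and it is still seen by the same sensors. The cost of these operations is measured by the reversal gain $r$. We derive guarantees in which $r$ replaces the horizon and the stability margin, with no structural condition on the output matrix. We also prove that their order $r^{-3/4}$ is optimal. To our knowledge, horizon-free guarantees have not been available even for symmetric marginally stable systems.

Section II states the problem and defines the reversal gain. Section III recalls the facts needed on set functions. The main results are proved in Section IV. Section V compares them with existing bounds and establishes their tightness, and Section VI concludes.

*Notation:* The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\|u\|_M^2:=u^\top Mu$. A *trajectory* is a vector $x=(x_0,\dots,x_{\ell-1})\in\mathbb R^{n\ell}$, with the convention $x_k=0$ for $k<0$. For an $n\times n$ matrix $M\succeq0$, we write $\|x\|_M^2:=\sum_k\|x_k\|_M^2$. The imaginary unit is $\mathrm i$.

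## II. Sensor placement problem

Consider the system
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^p$. The vectors $x_0,w_k,v_k$ are independent and Gaussian, with covariances $X_0\succ0$, $W\succ0$, and $V=\operatorname{diag}(\sigma_{v,1}^2,\dots,\sigma_{v,p}^2)\succ0$. We choose a set $\mathcal S\subseteq\mathcal I:=\{1,\dots,p\}$ of at most $s$ outputs and observe them at all times $0,\dots,\ell-1$.

### A. Explicit form of the objective function

Let $\bar z:=(x_0,w_0,\dots,w_{\ell-2})$, let $Z:=\operatorname{diag}(X_0,W,\dots,W)$ be its covariance, and put $L:=Z^{-1}$. The state trajectory is $\Phi\bar z$, where $\Phi$ is block lower triangular with blocks $A^{k-j}$. Let $b_i^\top$ be the $i$th row of $V^{-1/2}C$, and define
$$M_{\mathcal S}:=\sum_{i\in\mathcal S}b_ib_i^\top,\qquad U_{\mathcal S}:=\Phi^\top(I_\ell\otimes M_{\mathcal S})\Phi,\qquad J(\mathcal S):=\operatorname{tr}\big[(L+U_{\mathcal S})^{-1}\big].$$
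As in [5], [7], the problem is
$$\text{maximize } f(\mathcal S):=J(\emptyset)-J(\mathcal S)\quad\text{subject to } |\mathcal S|\le s. \tag{1}$$

Although $J$ is called the state estimation MSE in those papers, it is precisely the MSE of the smoothed estimate of $\bar z$. The error covariance of the states themselves is $\Phi(L+U_{\mathcal S})^{-1}\Phi^\top$. Our results, like the main theorem of [7], concern $J$.

### B. Reversal gain

For a trajectory $x$ and $0\le k<\ell$, put
$$(Dx)_k:=x_k-Ax_{k-1},\qquad(\bar Dx)_k:=x_{k-1}-Ax_k,\qquad(\Delta x)_k:=x_k-x_{k-2}.$$
Thus $D=\Phi^{-1}$ gives the disturbances that generate $x$, and $\bar D$ gives those that generate it in reverse order. Define
$$r:=\max\{1,\|\bar D\Phi\|\},\qquad \eta:=\big\|(I_\ell\otimes V^{-1/2}C)\,\Delta\Phi Z^{1/2}\big\|.$$
We call $r$ the *reversal gain*. The number $\eta^2$ is the SNR of the increments of the output. We also use the per-sample SNR $\nu:=\lambda_{\max}(Z)\lambda_{\max}(M_{\mathcal I})$ and the condition number $\chi:=\lambda_{\max}(Z)/\lambda_{\min}(Z)$. Boundedness of $r$ in $\ell$ is a close relative of discrete maximal regularity and Ritt's resolvent condition [11].

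**Lemma 1.** We have $\eta\le(1+r)\sqrt\nu$. If $A=A^\top$ and $\|A\|\le1$, then $r=1$ for every $\ell$.

*Proof.* The first claim follows from $(\Delta x)_k=(Dx)_k-(\bar Dx)_{k-1}$. For symmetric $A$, the cross terms cancel and the remaining terms telescope, so that
$$\|Dx\|^2-\|\bar Dx\|^2=x_{\ell-1}^\top(I-A^2)x_{\ell-1}\ge0.\qquad∎$$

## III. Greedy algorithm for non-submodular functions

Let $\rho_\Omega(\mathcal S):=f(\mathcal S\cup\Omega)-f(\mathcal S)$. The greedy algorithm starts from $\emptyset$ and, $s$ times, adds an unselected index $i$ with the largest gain $\rho_{\{i\}}(\mathcal S)$. We denote its output by $\mathcal S^{\rm g}$ and an optimal solution by $\mathcal S^*$.

**Definition 1** ([3], [5]). The *submodularity ratio* is the largest $\gamma\le1$ such that
$$\sum_{i\in\Omega\setminus\mathcal S}\rho_{\{i\}}(\mathcal S)\ge\gamma\rho_\Omega(\mathcal S)\quad\text{for all }\Omega,\mathcal S\subseteq\mathcal I.$$
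We denote by $\beta\le1$ the largest number such that $\rho_{\{i\}}(\mathcal S_1)\ge\beta\rho_{\{i\}}(\mathcal S_2)$ for all $\mathcal S_1\subseteq\mathcal S_2$ and $i\notin\mathcal S_2$.

Adding the elements of $\Omega$ one at a time shows that $\gamma\ge\beta$.

**Proposition 1** ([3]). If $f$ is nondecreasing and $f(\emptyset)=0$, then $f(\mathcal S^{\rm g})\ge(1-\mathrm e^{-\gamma})f(\mathcal S^*)$.

## IV. Performance analysis of greedy solutions by time reversal

We give two bounds. The first has good constants for small $r$, and the second has the optimal order for large $r$. Let
$$\kappa:=\big(\eta+\sqrt{\eta^2+r}\big)^2,\qquad\lambda:=\kappa+\sqrt{(1+\kappa)^2+r^2},\qquad R:=\sqrt\chi\,r+\eta^2.$$

**Theorem 1.** If $X_0=W=\sigma_z^2I$, then
$$\gamma\ge\beta\ge\gamma_1:=\frac4{(1+\sqrt\lambda)^2}.$$

**Theorem 2.** For every instance of Problem (1),
$$\gamma\ge\gamma_2:=\frac1{204\,\chi R^{3/4}}.$$

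Proposition 1 and Lemma 1 now give the following.

**Corollary 1.** We always have $f(\mathcal S^{\rm g})\ge(1-\mathrm e^{-\gamma_2})f(\mathcal S^*)$, and $\gamma_2$ may be replaced by $\gamma_1$ if $X_0=W=\sigma_z^2I$. If $A$ is symmetric and $\|A\|\le1$, these guarantees hold for every $\ell$ with $r$ replaced by $1$ and $\eta$ by $2\sqrt\nu$.

Both bounds are computable in polynomial time. Some dependence on $\eta$ is unavoidable. To see this, take $\ell=1$, $A=0$, $Z=I_2$, $b_1=(\sqrt{t-1},0)^\top$, and $b_{2},b_3=(t,\pm1)^\top$. Given sensor 1, each of the other two gains $2/(t+2)$, while together they gain at least $2/3$. Hence $\gamma\to0$ as $t\to\infty$, although $r=1$.

Before the proofs, we introduce some notation and two lemmas. Put $K:=D^\top LD$ and $\Sigma(M):=(K+I_\ell\otimes M)^{-1}$. Fix $b\in\mathbb R^n$ and a time $k$. The *response* for $M$ is the trajectory $x:=\Sigma(M)(e_k\otimes b)$, where $e_k$ is the unit vector of time $k$. It satisfies
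$$(D\xi)^\top L\,Dx+\sum_j\xi_j^\top Mx_j=b^\top\xi_k\quad\text{for every trajectory }\xi. \tag{2}$$
Define
$$Q_k(M):=\|Dx\|_L^2,\qquad P_k(M):=b^\top x_k=Q_k(M)+\|x\|_M^2.$$
Here $P_k$ is the smoothing error variance in the direction $b$ at time $k$, and $Q_k$ is the part of it that is not caused by measurement noise. Finally, for an $n\ell\times n\ell$ matrix $\mathcal M\succeq0$, let
$$d(\mathcal M):=n\ell-\operatorname{tr}\big[K(K+\mathcal M)^{-1}\big].$$

**Lemma 2.**

(i) The function $d$ is concave, with gradient $(K+\mathcal M)^{-1}K(K+\mathcal M)^{-1}$. Adding a positive semidefinite matrix of rank $j$ to $\mathcal M$ increases $d$ by an amount in $[0,j]$.

(ii) Each increment $\rho_\Omega(\mathcal S)$ lies between $\lambda_{\min}(Z)$ and $\lambda_{\max}(Z)$ times the corresponding increment of $d(I_\ell\otimes M_{\mathcal S})$.

(iii) Let $B:=I_\ell\otimes b$, $\mathbf P:=B^\top\Sigma(M)B$, and $\mathbf Q:=B^\top\Sigma(M)K\Sigma(M)B$. The function $g(t):=d(I_\ell\otimes(M+tbb^\top))-d(I_\ell\otimes M)$ satisfies
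$$g(t)=t\operatorname{tr}\big[(I+t\mathbf P)^{-1}\mathbf Q\big],\qquad g'(t)=\sum_kQ_k(M+tbb^\top).$$
Moreover, $P_k(M+tbb^\top)=[\mathbf P(I+t\mathbf P)^{-1}]_{k,k}$.

*Proof.* Matrix inversion is operator convex and decreasing, and the gradient follows by differentiation. An update of rank $j$ decreases $K^{1/2}(K+\mathcal M)^{-1}K^{1/2}\preceq I$ by a positive semidefinite matrix of rank at most $j$. This proves (i). Part (ii) follows from $d(I_\ell\otimes M_{\mathcal S})=n\ell-\operatorname{tr}[L(L+U_{\mathcal S})^{-1}]$. Part (iii) follows from (i) and the Woodbury identity. ∎

For a trajectory $x$ and a time $k$, we index the past backward. For $j\ge0$, put
$$u_j:=x_{k-j},\qquad\varphi_j:=u_j-Au_{j+1},\qquad\bar\varphi_j:=u_{j+1}-Au_j,\qquad\delta_j:=u_j-u_{j+2}.$$
These vectors vanish for $j>k$, and $\delta_j=\varphi_j-\bar\varphi_{j+1}$. The matrices defining $r$ and $\eta$ are block lower triangular, so their norm bounds hold on every initial time interval. Hence, for $j_0\ge0$ and $0\preceq M\preceq M_{\mathcal I}$,
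$$\sum_{j\ge j_0}\|\bar\varphi_j\|^2\le r^2\sum_{j\ge j_0}\|\varphi_j\|^2,\qquad\sum_{j\ge0}\|\delta_j\|_M^2\le\eta^2Q^-, \tag{3}$$
where $Q^-$ is the contribution of the times $0,\dots,k$ to $\|Dx\|_L^2$.

**Lemma 3.** For every trajectory $x$, time $k$, and odd integer $m\ge1$, there is a trajectory $\tilde x$ with $\tilde x_k=x_k$ such that, for all $0\preceq M\preceq M_{\mathcal I}$,
$$\|D\tilde x\|_L^2\le2m\chi r^2\|Dx\|_L^2,\qquad\|\tilde x\|_M^2\le\frac8m\|x\|_M^2+m\eta^2\|Dx\|_L^2.$$

*Proof.* We speed up the past and reflect it, setting $\tilde x_{k\pm j}:=u_{mj}$ at the times within the horizon. The entries of $D\tilde x$ at the times $k-j$ and $k+j+1$ are, respectively,
$$\begin{aligned}u_{mj}-Au_{mj+m}&=\varphi_{mj}-\bar\varphi_{mj+1}+\varphi_{mj+2}-\dots+\varphi_{mj+m-1},\\ u_{mj+m}-Au_{mj}&=\bar\varphi_{mj}-\varphi_{mj+1}+\bar\varphi_{mj+2}-\dots+\bar\varphi_{mj+m-1}.\end{aligned}$$
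Each sum has $m$ terms, and no term occurs in two sums. The Cauchy–Schwarz inequality and (3) give $\|D\tilde x\|^2\le m(1+r^2)\|Dx\|^2$. Since $r\ge1$, this implies the first bound.

Let $m':=(m+1)/2$. For $0\le i<m'$, we have $u_{mj}=u_{mj+2i}+\sum_{i'<i}\delta_{mj+2i'}$, and so
$$\|u_{mj}\|_M^2\le2\|u_{mj+2i}\|_M^2+2i\sum_{i'<m'}\|\delta_{mj+2i'}\|_M^2.$$
Averaging over $i$, summing over $j$, and using (3), we obtain
$$\sum_j\|u_{mj}\|_M^2\le\frac2{m'}\|x\|_M^2+(m'-1)\eta^2\|Dx\|_L^2.$$
The second bound follows because $\|\tilde x\|_M^2$ is at most twice the left-hand side. ∎

**Proof of Theorem 1.** Replacing $(Z,C)$ by $(I,\sigma_zC)$ rescales $f$ and preserves $r$ and $\eta$, so we may assume $L=I$. The proof has three steps. The first two show that
$$P_k(M)\le\lambda Q_k(M)\qquad(0\preceq M\preceq M_{\mathcal I}). \tag{4}$$
Let $x$ be the response for $M$. Write $\|Dx\|^2=Q^-+Q^+$ and $\|x\|_M^2=Y^-+Y^+$, where the minus sign refers to the times up to $k$ and the plus sign to later times.

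*Step 1: the past.* We use a discrete form of the Derrick–Pohozaev dilation argument [12]. Define $\xi_{k-j}:=j\delta_j$ for $j\ge0$, and let $\xi$ vanish after time $k$. Since $\xi_k=0$, the left-hand side of (2) is zero. The identities $\delta_j-A\delta_{j+1}=\varphi_j-\varphi_{j+2}$ and $A\delta_{j+1}=\varphi_{j+2}-\bar\varphi_{j+1}$ give
$$(D\xi)_{k-j}=j\varphi_j-(j+1)\varphi_{j+2}+\bar\varphi_{j+1}.$$
Using $2\varphi_j^\top\varphi_{j+2}\le\|\varphi_j\|^2+\|\varphi_{j+2}\|^2$ and telescoping, we get
$$\sum_j\big(j\|\varphi_j\|^2-(j+1)\varphi_j^\top\varphi_{j+2}\big)\ge-\tfrac12\|\varphi_0\|^2.$$
By (3) with $j_0=1$,
$$\Big|\sum_j\bar\varphi_{j+1}^\top\varphi_j\Big|\le r\sqrt{(Q^--\|\varphi_0\|^2)Q^-}\le r\big(Q^--\tfrac12\|\varphi_0\|^2\big).$$
Since $r\ge1$, it follows that $(D\xi)^\top Dx\ge-rQ^-$.

The other term in (2) satisfies
$$\sum_jj\,\delta_j^\top Mu_j\ge\tfrac12\sum_jj\big(\|u_j\|_M^2-\|u_{j+2}\|_M^2\big)\ge Y^--\|u_0\|_M^2-\|u_1\|_M^2.$$
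Furthermore, by (3),
$$\|u_0\|_M^2+\|u_1\|_M^2=\sum_j\delta_j^\top M(u_j+u_{j+2})\le2\eta\sqrt{Q^-Y^-}.$$
Therefore $Y^-\le rQ^-+2\eta\sqrt{Q^-Y^-}$, which gives $Y^-\le\kappa Q^-$.

*Step 2: the future.* Let $\tilde x$ agree with $x$ up to time $k$, and put $\tilde x_{k+j}:=u_j$ afterward. Then $(D\tilde x)_{k+j}=\bar\varphi_{j-1}$ for $j\ge1$. Taking $\xi=\tilde x-x$ in (2) and using (3), we obtain
$$Q^++Y^+\le r\sqrt{Q^-Q^+}+\sqrt{Y^-Y^+}.$$
Thus $Y^+\le Y^-+2r\sqrt{Q^-Q^+}-2Q^+$. Together with Step 1, this yields
$$P_k(M)\le(1+2\kappa)Q^-+2r\sqrt{Q^-Q^+}-Q^+.$$
The right-hand side is a quadratic form in $(\sqrt{Q^-},\sqrt{Q^+})$ whose largest eigenvalue is $\lambda$. This proves (4).

*Step 3: comparison of gains.* As in [5], we use the monotonicity of the error covariance. Let $0\preceq M_1\preceq M_2\preceq M_{\mathcal I}$ and $\Sigma_j:=\Sigma(M_j)$. Then $\Sigma_2=\Sigma_1^{1/2}\Gamma\Sigma_1^{1/2}$ with $0\preceq\Gamma\preceq I$. Since $\|\Gamma-\frac12I\|\le\frac12$ and $\|K^{1/2}\Sigma_1^{1/2}\|\le1$,
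$$\big\|K^{1/2}(\Sigma_2-\tfrac12\Sigma_1)(e_k\otimes b)\big\|\le\tfrac12\sqrt{P_k(M_1)}.$$
The triangle inequality and (4) give
$$\sqrt{Q_k(M_2)}\le\tfrac12\sqrt{Q_k(M_1)}+\tfrac12\sqrt{P_k(M_1)}\le\tfrac12(1+\sqrt\lambda)\sqrt{Q_k(M_1)}.$$
For $\mathcal S_1\subseteq\mathcal S_2$ and $i\notin\mathcal S_2$, apply this with $b=b_i$ and $M_j=M_{\mathcal S_j}+tb_ib_i^\top$. Square, sum over $k$, and integrate over $t\in[0,1]$. By Lemma 2, the result is $\gamma_1\rho_{\{i\}}(\mathcal S_2)\le\rho_{\{i\}}(\mathcal S_1)$. ∎

**Proof of Theorem 2.** We first bound the number of directions in which a new sensor is strongly informative. We then treat those directions separately from the others.

*Step 1: one sensor at two strengths.* Fix $\mathcal S$ and $i\notin\mathcal S$ with $b:=b_i\ne0$, and put $M:=M_{\mathcal S}$. For a fixed time $k$ and $0<t\le1$, abbreviate
$$P(t):=P_k(M+tbb^\top),\qquad Q(t):=Q_k(M+tbb^\top).$$
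Both numbers are positive. Let $x$ be the response for $M+tbb^\top$, and note that $\|x\|^2_{M+bb^\top}\le P(t)/t$. Take $\tilde x$ from Lemma 3 and use it as $\xi$ in equation (2) for the matrix $M+bb^\top$. Since $b^\top\tilde x_k=P(t)$, the Cauchy–Schwarz inequality gives
$$P(t)\le\sqrt{mQ(t)}\Big(\sqrt{2\chi r^2Q(1)}+\eta\sqrt{P(1)}\Big)+\sqrt{\frac{8P(t)P(1)}{mt}}.$$

By Lemma 2(iii), $tP(t)$ is nondecreasing, so $\theta:=P(1)/(tP(t))\ge1$. Choose an odd $m\in[32\theta,34\theta]$. The last term above is then at most $P(t)/2$. Absorbing it and squaring, we find
$$tP(t)^3\le272\,P(1)Q(t)\big(2\chi r^2Q(1)+\eta^2P(1)\big). \tag{5}$$
For $t=1$, this is a quadratic inequality in $P(1)/Q(1)$, and it yields
$$P(1)/Q(1)\le\sqrt{544\chi}\,r+272\eta^2\le272R.$$
Substituting into (5) gives $tP(t)^3\le(274R)^3Q(1)^2Q(t)$, that is,
$$tP(t)\le274R\,t^{1/3}\,Q(1)^{2/3}\,\big(tQ(t)\big)^{1/3}.$$

Now sum over $k$ and apply Hölder's inequality. The function $g$ of Lemma 2 is concave and nondecreasing with $g(0)=0$, so both $g'(1)$ and $tg'(t)$ are at most $g(1)$. Displaying the dependence on $i$, we conclude that
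$$\operatorname{tr}\big[t\mathbf P_i(I+t\mathbf P_i)^{-1}\big]\le274R\,t^{1/3}g_i(1). \tag{6}$$
This also holds trivially if $b_i=0$.

*Step 2: several sensors.* Let $\Pi_i$ be the spectral projection of $\mathbf P_i$ for the interval $[0,1/t]$. Then
$$\Pi_i\preceq(1+1/t)(I+\mathbf P_i)^{-1},\qquad\operatorname{rank}(I-\Pi_i)\le2\operatorname{tr}\big[t\mathbf P_i(I+t\mathbf P_i)^{-1}\big].$$
Selecting the sensors $i\in\Omega\setminus\mathcal S$ adds $\sum_iB_iB_i^\top$ to $I_\ell\otimes M$. We add this matrix in two parts.

First add $\sum_iB_i\Pi_iB_i^\top$. By concavity, this increases $d$ by at most
$$\sum_i\operatorname{tr}(\Pi_i\mathbf Q_i)\le(1+1/t)\sum_ig_i(1).$$
Then add $\sum_iB_i(I-\Pi_i)B_i^\top$. By Lemma 2(i) and (6), the further increase is at most $548R\,t^{1/3}\sum_ig_i(1)$.

With $t:=(274R)^{-3/4}$, the total increase is at most
$$\big(1+3(274R)^{3/4}\big)\sum_ig_i(1)\le204R^{3/4}\sum_ig_i(1).$$
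Passing from $d$ to $f$ by Lemma 2(ii) costs the factor $\chi$. ∎

## V. Evaluation of the derived guarantees

### A. Comparison with existing bounds

The guarantee of [7], which improves that of [5], is $(1-\mathrm e^{-\overline\alpha\underline\gamma})/\overline\alpha$, where
$$\underline\gamma=\frac{\lambda_{\min}(L)}{\lambda_{\max}(L+U_{\mathcal I})},\qquad\overline\alpha=1-\underline\gamma^2.$$
We adopt the noise model of the experiments in [7], namely $C=I$, $X_0=W=\sigma_z^2I$, and $V=\sigma_v^2I$. Then $\nu=\sigma_z^2/\sigma_v^2$ and $\underline\gamma=1/(1+\nu\|\Phi\|^2)$.

Let $A$ be symmetric with $\|A\|=1$, as in an undirected consensus network. In this case $\|\Phi\|^{-1}=2\sin(\pi/(4\ell+2))$. The table evaluates the two guaranteed ratios.

| $\nu$ | [7], $\ell=10$ | [7], $\ell=100$ | [7], $\ell=1000$ | Corollary 1, every $\ell$ |
|---|---|---|---|---|
| $-30$ dB | 0.92 | 0.18 | 0.0025 | 0.38 |
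| $-20$ dB | 0.58 | 0.024 | 0.00025 | 0.35 |
| $-10$ dB | 0.17 | 0.0024 | 0.000025 | 0.24 |

The bound of [7] remains better when the accumulated SNR is small. Its decay with the horizon, however, does not reflect the behavior of the algorithm on these systems.

### B. Continuous-time limit

For a system that is sampled quickly, $\eta$ is small whatever the physical noise level. Let $A_c$ be Hurwitz and let $C_c$ be an output matrix. Let $G_{\mathcal S}(\omega)$ consist of the rows of $C_c(\mathrm i\omega I-A_c)^{-1}$ indexed by $\mathcal S$. With $\phi(t):=t/(1+t)$, define
$$f_c(\mathcal S):=\frac1{2\pi}\int_{\mathbb R}\operatorname{tr}\phi(G_{\mathcal S}^*G_{\mathcal S})\,d\omega,\qquad r_c:=\sup_\omega\big\|(\mathrm i\omega I+A_c)(\mathrm i\omega I-A_c)^{-1}\big\|.$$
Note that $r_c\ge1$, with equality for symmetric $A_c$.

**Lemma 4.** For $h>0$, let $X_0,W,V$ be identity matrices, and put
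$$A:=(I+hA_c)(I-hA_c)^{-1},\qquad C:=2hC_c(I-hA_c)^{-1}.$$
Then $A$ is Schur stable and $r\le r_c$ for all $\ell$. As $h\to0$, both $\nu$ and $\eta$ tend to zero uniformly in $\ell$. Moreover,
$$\lim_{h\to0}\lim_{\ell\to\infty}\frac{f(\mathcal S)}{2h\ell}=f_c(\mathcal S).$$

*Proof.* The bilinear map sends the open left half-plane into the open unit disk. For $z=(1+\mathrm ih\omega)/(1-\mathrm ih\omega)$, we have
$$zI-A=\frac{2h}{1-\mathrm ih\omega}(\mathrm i\omega I-A_c)(I-hA_c)^{-1}.$$
The matrix $\bar D\Phi$ is block Toeplitz with symbol $z(\bar zI-A)(zI-A)^{-1}$, whose norm is therefore at most $r_c$. Also, $\nu=\|C\|^2\to0$, and Lemma 1 gives $\eta\to0$.

Let $C_{\mathcal S}$ consist of the selected rows of $C$. Then $f(\mathcal S)=\operatorname{tr}\phi(T^\top T)$, where $T=(I_\ell\otimes C_{\mathcal S})\Phi$ is block Toeplitz with the continuous symbol
$$F=zC_{\mathcal S}(zI-A)^{-1}=z(1-\mathrm ih\omega)G_{\mathcal S}(\omega).$$
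The block Avram–Parter theorem [13] states that $\ell^{-1}\operatorname{tr}\phi(T^\top T)$ converges to the mean of $\operatorname{tr}\phi(F^*F)$ over the unit circle. Changing variables gives
$$\lim_{\ell\to\infty}\frac{f(\mathcal S)}{2h\ell}=\frac1{2\pi}\int_{\mathbb R}\frac{\operatorname{tr}\phi\big((1+h^2\omega^2)G_{\mathcal S}^*G_{\mathcal S}\big)}{1+h^2\omega^2}\,d\omega.$$
The integrand is dominated by the integrable function $\operatorname{tr}(G_{\mathcal S}^*G_{\mathcal S})$, so we may let $h\to0$. ∎

In this limit there are no boundary effects, and the constant of Theorem 1 improves.

**Proposition 2.** The function $f_c$ satisfies $\beta\ge(1+2r_c)/(1+r_c)^2$. In particular, for symmetric $A_c$ and every $C_c$, the greedy algorithm achieves at least the fraction $1-\mathrm e^{-3/4}>0.52$ of the optimum.

*Proof.* In this proof, let $D:=\mathrm i\omega I-A_c$, $\bar D:=-\mathrm i\omega I-A_c$, $K:=D^*D$, and $\Sigma:=(K+M)^{-1}$. When $M$ is the sum of the outer products of the selected rows of $C_c$, the integrand of $f_c$ is $n-\operatorname{tr}(K\Sigma)$. Its derivative with respect to $M$ in the direction $bb^\top$ is $b^\top\Sigma K\Sigma b$.

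Differentiation in $\omega$ gives $\omega K'=K-\frac12(D^*\bar D+\bar D^*D)$. Hence $H:=(1+r_c)K-\omega K'$ satisfies $0\preceq H\preceq2r_cK$. Since $\Sigma=O(\omega^{-2})$, integration by parts gives $\int\Sigma\,d\omega=\int\Sigma\,\omega K'\,\Sigma\,d\omega$. Therefore
$$(1+r_c)\int\Sigma K\Sigma\,d\omega=\int(\Sigma+\Sigma H\Sigma)\,d\omega. \tag{7}$$

For $M_1\preceq M_2$, write $\Sigma_2=\Sigma_1^{1/2}\Gamma\Sigma_1^{1/2}$ with $0\preceq\Gamma\preceq I$. Put $v:=\Sigma_1^{1/2}b$ and $T:=I+\Sigma_1^{1/2}H\Sigma_1^{1/2}$, so that $I\preceq T\preceq(1+2r_c)I$. Then
$$b^\top(\Sigma_2+\Sigma_2H\Sigma_2)b=v^*\Gamma v+v^*\Gamma(T-I)\Gamma v.$$
This expression is convex in $\Gamma$, so its maximum over $0\preceq\Gamma\preceq I$ is attained at an orthogonal projection $\Pi$. There it equals $u^*Tu$, where $u:=\Pi v$. The Kantorovich inequality [14] and the Cauchy–Schwarz inequality give, respectively,
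$$(u^*Tu)(u^*T^{-1}u)\le\frac{(1+r_c)^2}{1+2r_c}\|u\|^4,\qquad\|u\|^4=|u^*v|^2\le(u^*T^{-1}u)(v^*Tv).$$
Thus
$$u^*Tu\le\frac{(1+r_c)^2}{1+2r_c}\,b^\top(\Sigma_1+\Sigma_1H\Sigma_1)b.$$
By (7), the derivatives of the objective at $M_2$ and $M_1$ obey the same comparison. Integrating along $M_{\mathcal S_j}+tbb^\top$, as in the proof of Theorem 1, finishes the proof. ∎

### C. Tightness of the exponent

**Theorem 3.** There is an absolute constant $c$ with the following property. For all $r_0\ge1$ and $\varepsilon>0$, Problem (1) has an instance with Schur stable $A$, identity matrices $X_0,W,V$, $r\le r_0$, and $\eta,\nu\le\varepsilon$, such that $f(\mathcal S^*)>0$ and
$$f(\mathcal S^{\rm g})\le c\,r_0^{-3/4}f(\mathcal S^*),$$
however ties are broken.

In the construction, each useful sensor sees its own signal on top of a common interference. The first greedy choices explain almost all of the disturbance behind the interference. They nevertheless leave a residual that is large enough to hide the signals.

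*Proof.* By enlarging $c$, we may assume $r_0\ge11\cdot8^4$. Let $a=8^N$ be the largest power of $8$ with $11a^4\le r_0$. We first work with $f_c$, and we write $\langle\omega\rangle:=\sqrt{1+\omega^2}$.

*Step 1: the system.* For parameters $\Lambda,\tau\ge1$ and $m\in\{1,4\}$, a *block* is the system
$$\begin{aligned}\dot x^{(0)}&=-\Lambda x^{(0)}+w^{(0)},\\ \dot x^{(1)}&=-\tau x^{(1)}+a^4\Lambda x^{(0)}+w^{(1)},\\ \dot x^{(j)}&=-\tau x^{(j)}+\tau x^{(j-1)}+w^{(j)}\qquad(2\le j\le m).\end{aligned}$$
Take the following decoupled blocks, all with the same $\Lambda$. Each carries two further parameters, $\sigma$ and $\theta$.

| Block | $\tau$ | $m$ | $\sigma$ | $\theta$ |
|---|---|---|---|---|
| common, $i=0,\dots,N$ | $2^i$ | 4 | $a^3\tau^2$ | $a^{-2}\tau^{-1}$ |
| one more common block | 1 | 1 | $a^4$ | $a^{-2}$ |
| private, $j=1,\dots,s$ | 1 | 4 | 1 | $a^{-8}$ |

There are three kinds of sensors.

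- Each common block has a *source sensor*, which reads $\sqrt{\sigma-1}\,\Lambda x^{(0)}$.
- The $j$th *useful sensor* reads the sum of $\sqrt\theta\,x^{(m)}$ over all common blocks and the $j$th private block.
- Each of $s$ *decoys* reads $\sqrt t\,x$ for its own additional state $\dot x=-x+w$. Its gain is always $t/(2\sqrt{1+t})$. We choose $t$ so that this gain equals $\varepsilon_0:=1300a^{-3}$.

The matrix $\omega(\mathrm i\omega I-A_c)^{-1}$ is block diagonal, with blocks of size at most five and entries of modulus at most $a^4$. Hence
$$r_c\le1+2\sup_\omega\|\omega(\mathrm i\omega I-A_c)^{-1}\|\le11a^4\le r_0.$$

*Step 2: the gain of a useful sensor.* Let $G_j$ be the transfer row of a useful sensor. By the Sherman–Morrison formula, its gain at $\mathcal S$ is $\frac1{2\pi}\int Q/(1+P)\,d\omega$, where
$$P:=G_j(I+G_{\mathcal S}^*G_{\mathcal S})^{-1}G_j^*,\qquad Q:=G_j(I+G_{\mathcal S}^*G_{\mathcal S})^{-2}G_j^*.$$
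In a block, the squared gain from $w^{(0)}$ to $x^{(m)}$ is $\psi T$, where
$$\psi:=\frac{\Lambda^2}{\Lambda^2+\omega^2},\qquad T:=\frac{a^8\tau^{2m-2}}{(\tau^2+\omega^2)^m}.$$
The squared gains from the other inputs sum to a function $E\le4\langle\omega\rangle^{-2}$. Thus $Q\le\|G_j\|^2$ has an integrable majorant independent of $\Lambda$, $s$, and $\mathcal S$.

Suppose that $\mathcal S$ consists of all the source sensors and any number of decoys. Then $G_{\mathcal S}^*G_{\mathcal S}$ is diagonal. Within a block, it has the entry $(\sigma-1)\psi$ at $w^{(0)}$ and zero at the other inputs. As $\Lambda\to\infty$, each block seen by the useful sensor therefore contributes $\theta(T/\sigma+E)$ to $P$ and $\theta(T/\sigma^2+E)$ to $Q$. The values of $\theta$ for these blocks sum to at most $4a^{-2}$. In the limit,
$$Q\le\sum_{i=0}^N\frac{2^i}{(4^i+\omega^2)^4}+\langle\omega\rangle^{-8}+17a^{-2}\langle\omega\rangle^{-2}\le5\langle\omega\rangle^{-7}+17a^{-2}\langle\omega\rangle^{-2},$$
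where we split the sum at $2^i=\langle\omega\rangle$. Similarly,
$$P\ge\sum_{i=0}^N\frac{a^38^i}{(4^i+\omega^2)^4}+a^2\langle\omega\rangle^{-2}\ge2^{-9}a^3\langle\omega\rangle^{-5}.$$
For the last inequality, use the term with $\langle\omega\rangle\le2^i<2\langle\omega\rangle$ if $\langle\omega\rangle\le2^N=a^{1/3}$, and use the final term otherwise. Applying this bound to the first part of $Q$, and $P\ge a^2\langle\omega\rangle^{-2}$ to the second, we get
$$\frac1{2\pi}\int\frac Q{1+P}\,d\omega\le\frac1{2\pi}\int\Big(\frac{2560a^{-3}}{1+\omega^2}+\frac{17a^{-2}}{a^2+\omega^2}\Big)d\omega<\varepsilon_0.$$
By dominated convergence, the gain is below $\varepsilon_0$ for all large $\Lambda$, independently of $s$.

*Step 3: the greedy run.* As long as no useful sensor has been selected, each unselected source sensor has gain at least $\frac1{2\pi}\int\phi(\psi)\,d\omega=\Lambda/(2\sqrt2)$. The gains of the other sensors are bounded independently of $\Lambda$ and $s$. Fix $\Lambda$ so large that the source sensors are strictly preferred and Step 2 applies.

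For $s\ge N+2$, the greedy algorithm then selects all the source sensors, followed by decoys only. The value of the source sensors does not depend on $s$. Hence $f_c(\mathcal S^{\rm g})\le2s\varepsilon_0$ for large $s$.

For the set $\mathcal U$ of useful sensors, the private blocks give
$$G_{\mathcal U}G_{\mathcal U}^*\succeq\psi\langle\omega\rangle^{-8}I_s\succeq\langle\omega\rangle^{-10}I_s.$$
Therefore $f_c(\mathcal U)\ge c_0s$, where $c_0:=\frac1{2\pi}\int\phi(\langle\omega\rangle^{-10})\,d\omega>0$. The approximation ratio is at most $2600a^{-3}/c_0$.

Finally, apply Lemma 4 with $h$ small and then $\ell$ large. The greedy preferences between the three kinds of sensors are finitely many strict inequalities, so they persist for $f$. The ratio is then at most $2601a^{-3}/c_0$. Since $11(8a)^4>r_0$, the theorem follows. ∎

Together with Theorem 2 and Proposition 1, this settles the worst case over the instances with $\chi=1$, $\eta\le1$, and $r\le r_0$. Both the smallest submodularity ratio and the smallest greedy approximation ratio are $\Theta(r_0^{-3/4})$.

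## VI. Conclusion

We have shown that long horizons and small stability margins do not by themselves harm greedy sensor placement for the smoothing objective $J$. At bounded per-sample SNR and bounded $\chi$, the worst-case performance is determined by the reversal gain, and its order is $r^{-3/4}$. Symmetric systems therefore admit constant guarantees, while sufficiently irreversible stable systems defeat the greedy algorithm even with identity covariances. We do not claim that the numerical constants, or the dependence on $\eta$ and $\chi$, are optimal.
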